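\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{\textsc{The value of a proximal step\\ for stable methods in the smooth case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $g(x)+h(Ax)$, where $g$ is strongly convex and contains a quadratic data term, $h$ is convex with Lipschitz gradient, and the condition number is $\kappa\geq1$. Proximal calls to $h$, as in the ADMM, and gradient calls lead to the same order of complexity. We show that this fails when the output has to be $\Lambda$-Lipschitz in the data. Up to absolute constants, we determine which sequences of proximal step sizes allow a given $\Lambda$ and a given small relative error $\eps$. If $\Lambda$ is polynomial in $1/\eps$, a call with normalized step $\tau$ contributes an amount of order $\min\{(1+\tau)/\kappa,1/\sqrt\kappa\}$ to $\log(1/\eps)$, a gradient being the case $\tau=0$. In this regime the number of proximal calls has a sharp threshold as $\eps\to0$. A nonexpansive variant of the ADMM attains it, and a method with a fixed fraction fewer proximal calls needs order $\kappa\log(1/\eps)$ calls, as if it had none. The lower bounds are for the worst $h$ in large dimension, and for deterministic methods whose rules are either orthogonally equivariant or piecewise Lipschitz.
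\end{abstract}

\section{Introduction}
\subsection{Context}
Variational denoising, and more generally the evaluation of a composite proximity operator, leads to problems of the form
\begin{equation}\label{eq:P}
\min_{x\in X}\Big\{f(x):=g(x)+h(Ax)\Big\},\qquad g(x)=g_0(x)+\frac\gamma2\,\nm{x-u}^2 .
\end{equation}
Here $u$ is the data, $g_0$ and $h$ are convex, and $A$ is linear with $\nm A\leq L_A$. Following \textsc{Tan}~\cite{tan}, we speak of the \emph{smooth case} when $\nabla h$ is $1/\delta$-Lipschitz. The condition number is $\kappa=L_A^2/(\gamma\delta)$.

Two families of algorithms are available. Forward-backward splitting (FBS) and FISTA~\cite{bt} evaluate $\nabla h$. The alternating direction method of multipliers (ADMM) and the primal-dual method of \textsc{Chambolle} and \textsc{Pock}~\cite{cp} evaluate $\prox_{\tau h}$. \textsc{Tan} compared their linear rates and introduced an ADMM with two penalty parameters. Apart from FBS, all these methods need $O(\sqrt\kappa\log(1/\eps))$ iterations, and the best bound in that comparison is the one of FISTA. The classical lower bounds do not separate the two families either~\cite{ws,zhz}. One may then ask what is gained by paying for $\prox_{\tau h}$ when $h$ is smooth.

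We answer by looking at the dependence on the data. The solution of~\eqref{eq:P} is a nonexpansive function of $u$, but the output of a truncated algorithm need not be. Its Lipschitz constant matters whenever the algorithm is differentiated, unrolled into a network, or used as a denoiser inside another iteration~\cite{lrp}.

\subsection{Contribution of this paper}
We measure steps in units of $\delta$ and regard a gradient as a proximal call with step $0$. For a relative error $\eps$ and a Lipschitz constant $\Lambda$, we set
\begin{equation}\label{eq:W}
\ell=\log\frac1\eps,\qquad \mu=\frac{\log(\Lambda/\eps)}{\log(1/\eps)},\qquad
W_\mu(\tau_1,\dots,\tau_N)=\sum_{n=1}^N\min\left\{\frac1{\sqrt\kappa},\ \mu\,\frac{1+\tau_n}{\kappa}\right\}.
\end{equation}
Throughout, $\kappa\geq1$, $0<\eps\leq10^{-4}$, $\Lambda\geq1$, and $g_0$ and $h$ are minimal at the origin. Our main result is that steps bounded by $\tau_1,\dots,\tau_N$ allow the pair $(\eps,\Lambda)$ if $W_\mu\geq624\,\ell$, and do not allow it if $W_\mu<\ell/128$. The negative part concerns the worst $h$ in large dimension. It covers adaptive deterministic methods with unlimited memory, provided their rules are orthogonally equivariant or piecewise Lipschitz.

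We also locate a sharp threshold. Let
\begin{equation}\label{eq:omega}
\omega(\kappa)=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad K^*=\frac{\ell}{\log(1/\omega(\kappa))}.
\end{equation}
As $\eps\to0$, a symmetric two-penalty ADMM reaches the error $\eps$ with $\Lambda=1$ in $(1+o(1))K^*$ proximal calls. Now allow a method of the above classes $0.99\,K^*$ proximal calls with arbitrary steps, and require $\Lambda$ to be polynomial in $1/\eps$. Then it needs $\Omega(\kappa\ell)$ calls in total, which is the order needed by FBS without any proximal call to $h$.

\subsection{Structure of the paper}
Section~\ref{sec:set} defines the methods under study. Section~\ref{sec:low} states and proves the lower bounds. Section~\ref{sec:up} gives the algorithms which match them. Earlier results, and the ideas we borrow from them, are discussed in Section~\ref{sec:rel}.

\section{Stable methods in the smooth case}\label{sec:set}
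\subsection{Normalized problem}
The spaces $X$ and $Y$ are Euclidean and $A:X\to Y$. The function $g_0$ is convex, lower semi-continuous and nonnegative, with $g_0(0)=0$. After rescaling $f$, $A$ and $h$, we have $L_A=\delta=1$ and $\gamma=1/\kappa$. Then $h$ ranges over
\[
\F=\{h:Y\to\R\ \text{convex}:\ \nabla h\text{ is $1$-Lipschitz},\ h(0)=0,\ \nabla h(0)=0\}.
\]
Let $x^*$ be the minimizer and $y^*=\nabla h(Ax^*)$. The scalar product of the optimality condition with $x^*$ gives $\nm{x^*}^2+\kappa\nm{y^*}^2\leq\ps{u}{x^*}$, whence
\begin{equation}\label{eq:R}
\nm{x^*}^2+\kappa\nm{y^*}^2\leq\nm u^2 .
\end{equation}

\subsection{Proximal and gradient calls}
A \emph{call} is a pair $(v,\tau)\in Y\times[0,\infty)$. Its \emph{answer} is $(h(z),y)$, where $z=\prox_{\tau h}(v)$ and $y=\nabla h(z)$. Thus $v=z+\tau y$, and $\tau=0$ gives the gradient at $v$. We write $\xi=(1+\tau)y$. The differences between two calls with the same step satisfy
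\begin{equation}\label{eq:firm}
\ps{\Delta\xi}{\Delta v-\Delta\xi}=(1+\tau)\ps{\Delta y}{\Delta z-\Delta y}\geq0 .
\end{equation}
In other words, $v\mapsto v-2\xi$ is nonexpansive.

A \emph{method} knows $g_0$, $A$ and $\kappa$, and makes $N$ calls $(v_n,\tau_n)$. Each call, and then the output $F_h(u)\in X$, is given by a Borel \emph{rule} applied to $u$ and to the previous answers. The list made of $u$ and the $N$ answers is the \emph{transcript} of the run. The method is
\begin{itemize}
\item \emph{$\eps$-accurate} if $\nm{F_h(u)-x^*}\leq\eps\nm u$ for all $h\in\F$ and $u\in X$;
\item \emph{$\Lambda$-stable} if $u\mapsto F_h(u)$ is $\Lambda$-Lipschitz for every $h\in\F$.
\end{itemize}

\subsection{Model problem}
The lower bounds already hold for
\begin{equation}\label{eq:model}
X=\R^d,\qquad Y=X\times X,\qquad Ax=(x,0),\qquad g_0=0 .
\end{equation}
The group $O(d)\times O(d)$ acts on $Y$, and on $X$ through its first factor. We need \emph{one} of the following two assumptions.
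\begin{itemize}
\item[(E)] The rules are equivariant under this group (values of $h$ and steps being left unchanged), and $d\geq2N+2\sqrt\kappa\,\ell$.
\item[(P)] The rules are piecewise Lipschitz, and $d\geq d_0(N,\kappa,\eps,\Lambda)$. By piecewise Lipschitz we mean that the domain is a countable union of Borel sets on each of which the rule is Lipschitz.
\end{itemize}
The number $d_0$ is fixed in the proof. Equivariance requires no continuity. It holds for the algorithms of the introduction, also with line searches, restarts, or steps computed from scalar products. Piecewise Lipschitz rules need no symmetry. They are closed under composition and Borel case distinctions, and they include coordinatewise operations, rounding and ReLU networks.

\section{Lower bounds for stable methods}\label{sec:low}
\begin{theorem}\label{thm:low}
Consider an $\eps$-accurate and $\Lambda$-stable method with $N$ calls for the model problem~\eqref{eq:model}, and assume {\rm(E)} or {\rm(P)}.
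\begin{enumerate}
\item[\rm(i)] The supremum of $W_\mu(\tau_1,\dots,\tau_N)$ over all runs is at least $\ell/128$.
\item[\rm(ii)] Let $0<\beta\leq1$ and $\ell\geq20/\beta$. If no run contains more than $(1-\beta)K^*$ calls with $\tau_n>0$, then
\[
N\geq\frac{\beta^3}{256}\,\frac{\kappa\,\ell}{\mu}.
\]
\end{enumerate}
\end{theorem}

The hard functions are small perturbations of a quadratic whose Hessian is a multiple of a projector. On that quadratic, each proximal call can be computed from one gradient call and conversely, so the proof cannot rest on the amount of information received. We show instead that stability limits the speed at which the data propagate along a chain. A long proximal step moves them by at most one link, while $N$ gradient calls move them by about $\sqrt N$ links. Both parts of the theorem follow from the next statement.

\begin{proposition}\label{prop:key}
Under the assumptions of Theorem~\ref{thm:low}, let $t\in[1/2,1)$ and $\alpha>0$, and let $q\geq1$ be an integer with $\omega(t\kappa)^q\geq18\eps$. Then
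\begin{equation}\label{eq:key}
\Phi:=\sup_{\rm runs}\ \sum_{n=1}^N\min\left\{\alpha,\ \frac{t\,(1+\tau_n)}{1-t}\,\frac{\alpha^2}2\right\}\ \geq\ q\alpha-\mu\ell .
\end{equation}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:key}}
We argue by contradiction, and assume in this subsection that
\begin{equation}\label{eq:absurd}
\Lambda\,e^{\Phi-q\alpha}<\eps .
\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:a}
a(\kappa):=\log\frac1{\omega(\kappa)}=2\operatorname{arsinh}\frac1{\sqrt\kappa},\qquad
\frac{1.7}{\sqrt\kappa}\leq a(\kappa)\leq\frac2{\sqrt\kappa},\qquad a(\kappa)\leq a(t\kappa)\leq\frac{a(\kappa)}{\sqrt t}.
\end{equation}

\subsubsection{Preliminaries}
Let $E$ be a Euclidean space, and write again $Ax=(x,0)\in E^2$. A \emph{scheme} on $E$ is a family of linear maps $C_{nk}$ of $E^2$, for $0\leq k<n\leq N+1$. Given linear maps $M=(M_1,\dots,M_N)$ of $E^2$ and $u\in E$, set
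\begin{equation}\label{eq:scheme}
\xi_0=Au,\qquad v_n=\sum_{k<n}C_{nk}\,\xi_k,\qquad \xi_n=M_nv_n,\qquad P(M)\,u=A^*v_{N+1}.
\end{equation}
We denote the scheme by $P$. We always normalize it by $C_{n0}=C_{n0}AA^*$ and $C_{N+1,k}=AA^*C_{N+1,k}$, which does not change $P(M)$. Expanding~\eqref{eq:scheme} gives a sum over the $2^N$ chains $0=k_0<\dots<k_j=N+1$:
\begin{equation}\label{eq:chains}
P(M)=\sum A^*C_{k_jk_{j-1}}M_{k_{j-1}}\cdots M_{k_1}C_{k_1k_0}A .
\end{equation}
In particular $P$ is affine in each $M_n$.

The scheme is \emph{scalar} if each $C_{nk}$ has the form $(x,x')\mapsto(cx,c'x')$ with $c,c'\in\R$. It then makes sense on every $E$. A linear map $M_n$, \emph{not necessarily symmetric}, is \emph{admissible} if $\nm{I-2M_n}\leq1$. The scheme is \emph{$\Lambda$-bounded} if $\nm{P(M)}\leq\Lambda$ whenever all the $M_n$ are admissible.

\begin{lemma}\label{lem:scheme}
Let $P$ be $\Lambda$-bounded.
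\begin{enumerate}
\item[\rm(a)] If $\nm{I-2M_n}\leq\rho_n$ with $\rho_n\geq1$, then $\nm{P(M)}\leq\Lambda\prod_n\rho_n$.
\item[\rm(b)] For admissible arguments, $\nm{P(M)-P(M')}\leq2\Lambda\sum_n\nm{M_n-M_n'}$.
\item[\rm(c)] Along every chain, $\prod_i\nm{C_{k_ik_{i-1}}}\leq2^N\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $I-2M_n=\rho_nJ_n$. Then $M_n$ is an affine combination of the admissible maps $(I\mp J_n)/2$, with coefficients $(1\pm\rho_n)/2$ whose absolute values add up to $\rho_n$.

(b) An affine map bounded by $\Lambda$ on a ball of radius $1/2$ is $2\Lambda$-Lipschitz.

(c) Take $M_n=0$ off the chain and $M_n=(I\pm J_n)/2$ on it, with $\nm{J_n}\leq1$. In the alternating sum over all signs, only the term of this chain remains, with $J_n$ in place of $M_n$. Its norm is thus at most $2^N\Lambda$. It equals the product in (c) when the $J_n$ are the rank-one maps joining the leading singular vectors of consecutive factors.
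\end{proof}

\subsubsection{First inequality}
Let $\nu\geq2\sqrt\kappa\,\ell$ be an integer and $E=\R^{\mathbb Z/\nu\mathbb Z}$. Let $\Pi$ be the symmetric map of $E^2$ with quadratic form
\[
\frac14\sum_i\,(x_i-x_{i+1}+x_i'+x_{i+1}')^2 .
\]
In the orthonormal coordinates $p_i=(x_i'+x_i)/\sqrt2$ and $p_i'=(x_i'-x_i)/\sqrt2$, it is the direct sum of the blocks $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ acting on $(p_i,p'_{i+1})$. Hence $\Pi$ is an orthogonal projector. If $S$ is the cyclic shift and $\omega=\omega(t\kappa)$, then $A^*\Pi A=(2I-S-S^{-1})/4$ and $t\kappa=4\omega/(1-\omega)^2$, so that
\[
G:=(I+t\kappa A^*\Pi A)^{-1}=\frac{1-\omega}{1+\omega}\sum_{j\in\mathbb Z}\omega^{|j|}S^j .
\]
Let $b=\lceil1/(1-\omega)\rceil\leq3\sqrt\kappa$. By~\eqref{eq:a}, $q\leq0.6\sqrt\kappa\,\ell$, so $\nu\geq2(q+b)$. Let $u_0$ and $w_0$ be the indicator vectors of $\{1-b,\dots,0\}$ and $\{q,\dots,q+b-1\}$, divided by $\sqrt b$. Their supports are at distance $q$ on the cycle. Since $\omega^b\leq1/e$ and $b(1-\omega^2)\leq(2-\omega)(1+\omega)\leq9/4$,
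\begin{equation}\label{eq:green}
\ps{w_0}{Gu_0}\geq\frac{\omega^q\,(1-\omega^b)^2}{b\,(1-\omega^2)}\geq\frac{\omega^q}6\geq3\eps .
\end{equation}

Set $m_\tau(s)=(1+\tau)s/(1+\tau s)$. On a quadratic form with Hessian $H$, a call gives $\xi=m_\tau(H)v$.

\begin{lemma}\label{lem:prop}
Let $\tau_1,\dots,\tau_N$ be the steps of a run and $t_n=m_{\tau_n}(t)$. If a scalar scheme $P$ is $\Lambda'$-bounded on $E$, then
\[
\ps{w_0}{P(t_1\Pi,\dots,t_N\Pi)\,u_0}\leq\Lambda'e^{\Phi-q\alpha}.
\]
\end{lemma}
\begin{proof}
Let $D$ multiply the coordinates of index $i$, in $E$ or in $E^2$, by $\exp(\alpha\operatorname{dist}(i,\operatorname{supp}u_0))$. It commutes with $A$, $A^*$ and the scalar maps $C_{nk}$, and $Du_0=u_0$. The left-hand side therefore equals $\ps{D^{-1}w_0}{P((t_nD\Pi D^{-1})_n)\,u_0}$, and $\nm{D^{-1}w_0}\leq e^{-q\alpha}$. The map $I-2t_nD\Pi D^{-1}$ is a direct sum of blocks
\[
\begin{pmatrix}1-t_n&-t_ne^{-s}\\-t_ne^{s}&1-t_n\end{pmatrix},\qquad|s|\leq\alpha,
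\]
of norm $\rho_n(s)=t_n\cosh s+\sqrt{(1-t_n)^2+t_n^2\sinh^2s}$. This function is even and $\rho_n(0)=1$. As $t_n\geq1/2$, the square root is at least $(1-t_n)\cosh s$, so for $s\geq0$
\[
0\leq(\log\rho_n)'(s)=\frac{t_n\sinh s}{\sqrt{(1-t_n)^2+t_n^2\sinh^2s}}\leq\min\left\{1,\ \frac{t_n}{1-t_n}\,s\right\}.
\]
Since $t_n/(1-t_n)=(1+\tau_n)t/(1-t)$, we get $\prod_n\rho_n(\alpha)\leq e^\Phi$. Lemma~\ref{lem:scheme}(a) concludes.
\end{proof}

By~\eqref{eq:absurd} and~\eqref{eq:green}, a bounded scalar scheme cannot be accurate on this chain. It remains to extract such a scheme from a general stable method.

\subsubsection{Perturbed quadratics}
We first remove redundant calls. Put $z_0=y_0=0$. If the method proposes $v_n=z_k+\tau_ny_k$ for some $0\leq k<n$, the answer is already known. In that case we give it this known answer, and we spend the call, with the same step, on the first of the points $Au,2Au,\dots,(N+1)Au$ which is not of that form. This preserves the steps, the output, and each of (E) and (P). So we may assume that \emph{the points $0,z_1,\dots,z_N$ are distinct whenever $u\neq0$}.

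We call $h\in\F$ \emph{interior} if it is $C^2$ and the eigenvalues of its Hessians stay in a compact subset of $(0,1)$. Let $\mathcal V$ be the space of functions $\eta(z)=\nm z^2e^{-\nm z^2}p(z)$, where $p$ is a polynomial of degree less than $2N$, with the norm $\sup_z\nm{\nabla^2\eta(z)}$. Values and gradients of $\eta\in\mathcal V$ can be prescribed freely at $N$ distinct nonzero points: combine the polynomials $\prod_{k\neq n}\nm{z-z_k}^2$ with affine coefficients.

Fix $\zeta=\eps/(2\kappa)$ and $0<\sigma<\min\{\zeta,1-t\}$. Given an orthogonal projector $\Pi'$ of $Y$, we consider the random interior function
\begin{equation}\label{eq:h}
h(z)=\tfrac12\ps{Hz}{z}+\eta(z),\qquad H=\zeta I+(t-\zeta)\Pi',
\end{equation}
where $\eta$ is uniform in the open ball of radius $\sigma$ of $\mathcal V$.

\begin{lemma}\label{lem:density}
For fixed $\Pi'$ and $u\neq0$, the list of the $N$ answers has a density.
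\end{lemma}
\begin{proof}
If $h$ varies in the direction $\dot h$ and the call is fixed, the first variation of the answer is
\begin{equation}\label{eq:var}
\big(\dot h(z)-\tau\ps{y}{\dot y},\ \dot y\big),\qquad \dot y=(I+\tau\nabla^2h(z))^{-1}\nabla\dot h(z).
\end{equation}
This is an invertible function of $(\dot h(z),\nabla\dot h(z))$. Suppose that, given the first $n-1$ answers, $\eta$ has a density on the affine subspace defined by its values and gradients at $z_1,\dots,z_{n-1}$. By~\eqref{eq:var}, the $n$-th answer is a submersion on the part of this subspace which lies in the ball. Its level sets are open parts of the next affine subspaces. By the coarea formula, it has a conditional density, and $\eta$ has a conditional density on almost every level set. The claim follows by induction.
\end{proof}

We record two estimates for the functions~\eqref{eq:h}. First, $x^*=(I+\kappa A^*\bar HA)^{-1}u$, where $\bar H$ is the mean of $\nabla^2h$ on the segment $[0,Ax^*]$. As $\nm{\bar H-t\Pi'}\leq\zeta+\sigma$, accuracy gives
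\begin{equation}\label{eq:acc}
\nm{F_h(u)-(I+t\kappa A^*\Pi'A)^{-1}u}\leq\big(\tfrac32\eps+\kappa\sigma\big)\nm u .
\end{equation}

Second, let $P$ be a $\Lambda$-bounded scheme, $\zeta_n=m_{\tau_n}(\zeta)$, and
\[
P'(M)=P\big((\zeta_nI+(1-\zeta_n/t_n)M_n)_n\big).
\]
Substitution in~\eqref{eq:scheme} shows that $P'$ is a scheme, which is scalar if $P$ is. It is $\Lambda$-bounded, because the $n$-th argument of $P$ is a convex combination of $I$, $M_n$ and $0$. Let $H_n$ be symmetric with $\nm{H_n-H}\leq\sigma$. The identity
\[
m_\tau(H_n)-m_\tau(H)=(1+\tau)(I+\tau H_n)^{-1}(H_n-H)(I+\tau H)^{-1}
\]
bounds this difference by $\sigma/\zeta$ for every $\tau\geq0$. Hence, by Lemma~\ref{lem:scheme}(b),
\begin{equation}\label{eq:shift}
\big\lVert P\big((m_{\tau_n}(H_n))_n\big)-P'\big((t_n\Pi')_n\big)\big\rVert\leq2N\Lambda\sigma/\zeta .
\end{equation}

\subsubsection{End of the proof under assumption (E)}
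We use the interpolation theorem of \textsc{Taylor}, \textsc{Hendrickx} and \textsc{Glineur}~\cite{thg}. Finitely many triples $(z_i,h_i,y_i)$ are points, values and gradients of a convex function with $1$-Lipschitz gradient if and only if
\begin{equation}\label{eq:thg}
h_i\geq h_j+\ps{y_j}{z_i-z_j}+\tfrac12\nm{y_i-y_j}^2\qquad\text{for all }i,j .
\end{equation}
For an interior function and $z_i\neq z_j$, the inequality is strict.

Take $\nu=d$, $E=X$, $\Pi'=\Pi$ and $u=u_0$. Put $\xi_0=Au$ and $v_{N+1}=AF_h(u)$. By Lemma~\ref{lem:density}, we can fix $\eta$ so that the first components of $\xi_0,\dots,\xi_N$ are linearly independent, and so are the second components of $\xi_1,\dots,\xi_N$. Let $Z_1$ and $Z_2$ be their spans, and $Z=Z_1\times Z_2$. By equivariance, $v_n$ is fixed by every element of $O(d)\times O(d)$ which fixes $\xi_0,\dots,\xi_{n-1}$. Thus $v_n=\sum_{k<n}C_{nk}\xi_k$ for a scalar scheme $P$.

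\begin{lemma}\label{lem:equiv}
This scheme is $\Lambda$-bounded on $X$.
\end{lemma}
\begin{proof}
Let $\dot u,\dot v_n,\dot\xi_n$ be generated by~\eqref{eq:scheme} with admissible maps $M_n$. By independence, there is a linear map $L=L_1\times L_2:Z\to Y$ with $L\xi_n=\dot\xi_n$ for $0\leq n\leq N$. As $P$ is scalar, $Lv_n=\dot v_n$. Admissibility and the identity in~\eqref{eq:firm} give
\begin{equation}\label{eq:Lfirm}
\ps{Ly_n}{Lz_n}\geq\nm{Ly_n}^2 .
\end{equation}
For small $s>0$, the symmetric map $J=I-sL^*L$ of $Z$ has norm at most $1$. Since $d\geq2N+2$, there are isometries $U_i:Z_i\to Z_i^\perp$. The map $R=J+(U_1\times U_2)(I-J^2)^{1/2}$ is isometric on $Z$ and extends to an element $(R_1,R_2)$ of $O(d)\times O(d)$. It tends to the identity on $Z$ as $s\to0$. For $z,y\in Z$,
\begin{equation}\label{eq:rot}
\ps{y}{z-Rz}=\ps{Ry}{Rz-z}=\tfrac12\ps{y-Ry}{z-Rz}=s\,\ps{Ly}{Lz}.
\end{equation}

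Consider the triples $(z_n,h(z_n),y_n)$ and $(Rz_n,h(z_n),Ry_n)$ for $0\leq n\leq N$. Between two triples with the same index $n$, condition~\eqref{eq:thg} is exactly~\eqref{eq:Lfirm}, by~\eqref{eq:rot}. Between different indices it is strict at $s=0$, so it holds for small $s$. Hence some $\tilde h\in\F$ interpolates all these triples. By equivariance, the runs on $\tilde h$ from $u$ and from $R_1u$ return $F_h(u)$ and $R_1F_h(u)$. Stability gives $\nm{v_{N+1}-Rv_{N+1}}\leq\Lambda\nm{\xi_0-R\xi_0}$. By~\eqref{eq:rot}, this reads $\nm{P(M)\dot u}\leq\Lambda\nm{\dot u}$.
\end{proof}

In the actual run, $\xi_n=m_{\tau_n}(H_n)v_n$, where $H_n$ is the mean of $\nabla^2h$ on $[0,z_n]$. So $F_h(u_0)=P((m_{\tau_n}(H_n))_n)\,u_0$. From~\eqref{eq:green} and~\eqref{eq:acc} on the left, and from~\eqref{eq:shift}, Lemma~\ref{lem:prop} and~\eqref{eq:absurd} on the right,
\[
\tfrac32\eps-\kappa\sigma\leq\ps{w_0}{F_h(u_0)}\leq\eps+2N\Lambda\sigma/\zeta .
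\]
This is a contradiction for small $\sigma$.

\subsubsection{Derivative of a piecewise Lipschitz method}
Under (P), the scheme comes from the derivative of $F_h$. We use two classical facts~\cite[\S3.1 and \S6.6]{eg}. A Lipschitz map defined on a subset of a Euclidean space agrees with a $C^1$ map outside a set of arbitrarily small measure. Two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree.

\begin{lemma}\label{lem:deriv}
Assume {\rm(P)}. There are a set $\Omega^*$ of transcripts, with Lebesgue-null complement, and a scheme $P_T$ on $X$ depending measurably on $T\in\Omega^*$, with the following property. For every interior $h$ and almost every $u$ whose transcript $T$ lies in $\Omega^*$, the scheme $P_T$ is $\Lambda$-bounded and
\begin{equation}\label{eq:DF}
DF_h(u)=P_T\big((m_{\tau_n}(\nabla^2h(z_n)))_n\big).
\end{equation}
\end{lemma}
\begin{proof}
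Apply the first fact to each rule. For the steps, separate the case $\tau_n=0$ and otherwise apply it to $\log\tau_n$. Up to a null set, the transcript space is then a countable disjoint union of Borel sets $\Omega$, on each of which all the rules agree with those of a method having $C^1$ rules and nonnegative steps. Remove from each $\Omega$ the points with $u=0$, and the points having a neighborhood which meets $\Omega$ in a null set. This removes a null set, and we let $\Omega^*$ be the union of what remains.

Fix $\Omega$. By induction on $n$, the transcript of our method lies in $\Omega$ if and only if that of the associated $C^1$ method does, and the two runs then coincide. Let us differentiate the $C^1$ run with respect to $u$. Put $\tilde v_n=\dot v_n-\dot\tau_ny_n$ and $\tilde\xi_n=(1+\tau_n)\dot y_n$. The relation $y_n=\nabla h(v_n-\tau_ny_n)$ gives
\[
\tilde\xi_n=m_{\tau_n}(\nabla^2h(z_n))\,\tilde v_n ,
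\]
and the variation of $h(z_n)$ is $\ps{y_n}{\tilde v_n-\tau_n\dot y_n}$. By induction, $\tilde v_n$ and the variation of the output are linear functions of $\dot u$ and of the previous $\tilde\xi_k$. Their coefficients depend only on the transcript, and continuously so. This defines $P_T$. By the second fact, \eqref{eq:DF} holds for almost every $u$ with $T\in\Omega$, and its right-hand side then has norm at most $\Lambda$.

It remains to change the Hessians. Let $T\in\Omega$ come from $u$ and an interior $h$, and let $0\prec H_n\prec I$ be arbitrary symmetric maps. Choose a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\varrho>0$, put $\chi(s)=\chi_0(\varrho\log(s/\varrho))$ and
\[
\tilde h(z)=h(z)+\frac12\sum_{n=1}^N\chi(\nm{z-z_n})\,\ps{(H_n-\nabla^2h(z_n))(z-z_n)}{z-z_n}.
\]
We have $|s\chi'(s)|+|s^2\chi''(s)|=O(\varrho)$. On the ball of radius $\varrho$ around $z_n$, the Hessian of $\tilde h$ is thus $(1-\chi)\nabla^2h(z_n)+\chi H_n+o(1)$ as $\varrho\to0$. For small $\varrho$, the function $\tilde h$ is interior, it produces the same transcript, and $\nabla^2\tilde h(z_n)=H_n$.

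Take smooth functions $\chi_n$, equal to $1$ near $z_n$, with disjoint compact supports avoiding $0$. For small $c=(c_n,c_n')_n\in(\R\times Y)^N$, the function
\[
h_c(z)=\tilde h(z)+\sum_n\chi_n(z)\big(c_n+\ps{c_n'}{z-z_n}\big)
\]
is interior. Map $(u',c)$ to the transcript of the $C^1$ method run on $h_c$ from $u'$. At $(u,0)$, the Jacobian of this map is block triangular, with invertible diagonal blocks by~\eqref{eq:var}. So it is a local diffeomorphism, and the preimage of $\Omega$ has positive measure in every neighborhood of $(u,0)$. By Fubini's theorem, the right-hand side of~\eqref{eq:DF} for $(u',h_c)$ has norm at most $\Lambda$ at almost every point of this preimage. Continuity gives $\nm{P_T((m_{\tau_n}(H_n))_n)}\leq\Lambda$.

Each $m_\tau$ is a bijection of $(0,1)$. Hence $\nm{P_T(M)}\leq\Lambda$ for all symmetric admissible $M_n$, by density. Finally, run~\eqref{eq:scheme} with arbitrary admissible maps. The vector $v_n-2\xi_n$ is not longer than $v_n$, so it is the image of $v_n$ by a symmetric contraction, namely a multiple of a reflection. The same run is therefore produced by symmetric admissible maps, and $P_T$ is $\Lambda$-bounded.
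\end{proof}

\subsubsection{End of the proof under assumption (P)}
The scheme $P_T$ is not scalar, and accuracy at one point says nothing about a derivative. We deal with both issues by averaging.

Take $\nu=\lceil2\sqrt\kappa\,\ell\rceil$ and an integer $r$ to be fixed below. Let $U_1,U_2:E\otimes\R^r\to X$ be independent, uniformly distributed isometric embeddings, and $U=U_1\times U_2$. Let $\vartheta\in\R^r$ and $\vartheta'\in X$ be standard Gaussian vectors. The variables $U,\eta,\vartheta,\vartheta'$ are independent. We use~\eqref{eq:h} with
\[
\Pi'=U(\Pi\otimes I)U^*,\qquad u=U_1(u_0\otimes\vartheta)+\sigma\vartheta' .
\]
Given $(U,\eta)$, the vector $u$ has a density. By Lemma~\ref{lem:density}, the transcript $T$ has a density too. So the conclusion of Lemma~\ref{lem:deriv} holds almost surely. If $(e_j)$ is the canonical basis of $\R^r$, Gaussian integration by parts in $\vartheta$ gives
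\begin{equation}\label{eq:stein}
\frac1r\,\E\,\ps{U_1(w_0\otimes\vartheta)}{F_h(u)}=\frac1r\sum_{j=1}^r\E\,\ps{w_0\otimes e_j}{U_1^*DF_h(u)\,U_1(u_0\otimes e_j)} .
\end{equation}
By~\eqref{eq:green}, \eqref{eq:acc} and the Cauchy--Schwarz inequality, the left-hand side is at least $\frac32\eps-O(\sigma)$. On the right, \eqref{eq:shift} allows us to replace $DF_h(u)$ by $P_T'((t_n\Pi')_n)$, with an error $O(\sigma)$. We will let $\sigma\to0$ last.

\paragraph{Conditional invariance.}
Let $Z=Z_1\times Z_2$ be the smallest product subspace containing $Au$ and all the $v_n$ and $y_n$, so that $\dim Z_i\leq2N+1$. We claim that the law of $U$ given $T$ is invariant under $\Gamma=O(Z_1^\perp)\times O(Z_2^\perp)$.

Suppose that a compact group preserves a probability law on a standard Borel space, and that $\pi$ is an equivariant Borel map. Then almost every conditional law given $\pi$ is invariant under the stabilizer of the value of $\pi$, as one sees by averaging a disintegration over the group. Now the law of $(U,\eta,u)$ is invariant under $O(d)\times O(d)$. Apply this remark first with $\pi=u$. Apply it then to the successive answers: the $n$-th answer is equivariant under the subgroup which fixes $Au$, $v_1,\dots,v_n$ and $y_1,\dots,y_{n-1}$. This proves the claim.

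\paragraph{Scalar part of the scheme.}
For a linear map $C$ of $Y=X\times X$, let $\bar C$ be the scalar map whose two coefficients are the traces of the diagonal blocks of $C$, divided by $d$. Then $\nm{\bar C}\leq\nm C$. If $R$ is uniform in $\Gamma$ and $z,z'\in Z^\perp$ have norm at most $1$, then
\begin{equation}\label{eq:conc}
\E\,\ps{Rz}{(C-\bar C)Rz'}^2\leq c_N\nm C^2/d .
\end{equation}
Here and below, $c_N$ denotes constants depending only on $N$. Indeed, a quadratic form of norm one has variance $O(1/d)$ on a unit sphere of dimension comparable to $d$, and its mean is its normalized trace. One polarizes in the diagonal blocks, and uses the independence of the two factors of $R$ in the other blocks.

Let $C_{nk}$ be the coefficients of $P_T'$, and let $\bar P_T$ be the scalar scheme with coefficients $\bar C_{nk}$. Write $U=QU+(I-Q)U$, where $Q$ is the orthogonal projector onto $Z$. The Hilbert--Schmidt norm of $QU$ is at most $\sqrt{4N+2}$. The entries involving only $(I-Q)U$ are controlled by~\eqref{eq:conc} and conditional invariance. When $d$ is large in terms of $N$, $\nu$ and $r$, we obtain
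\[
\E\big[\,\nm{U^*C_{nk}U-\bar C_{nk}}_{\rm HS}\ \big|\ T\,\big]\leq c_N\nm{C_{nk}} .
\]
We now replace the factors of~\eqref{eq:chains} one at a time. Lemma~\ref{lem:scheme}(c) gives
\begin{equation}\label{eq:HS}
\E\,\big\lVert U_1^*P_T'\big((t_n\Pi')_n\big)U_1-\bar P_T\big((t_n\Pi)_n\big)\otimes I\big\rVert_{\rm HS}\leq c_N\Lambda .
\end{equation}

Next, fix $T$ and take a new uniformly distributed product embedding $U':E^2\to Y$. If $M_n$ is admissible on $E^2$, so is $U'M_nU'^*$ on $Y$. The scheme with coefficients $U'^*C_{nk}U'$ is therefore $\Lambda$-bounded on $E$. By~\eqref{eq:conc} with $Z=0$, the mean distance of these coefficients to $\bar C_{nk}$ is at most $c_N\nu\nm{C_{nk}}/\sqrt d$. By~\eqref{eq:chains} and Lemma~\ref{lem:scheme}(c), $\bar P_T$ is thus $\frac98\Lambda$-bounded on $E$, as soon as $d$ is large in terms of $N$ and $\nu$.

\paragraph{Conclusion.}
Lemma~\ref{lem:prop}, \eqref{eq:absurd} and~\eqref{eq:HS} bound the right-hand side of~\eqref{eq:stein} by $\frac98\eps+c_N\Lambda/\sqrt r+O(\sigma)$. Choose $r$ so that $c_N\Lambda/\sqrt r\leq\eps/8$. Then choose $d_0$ so that the two conditions on $d$ above hold for $d\geq d_0$. These choices depend only on $N,\kappa,\eps,\Lambda$. Letting $\sigma\to0$, we get $\frac32\eps\leq\frac54\eps$, a contradiction. Proposition~\ref{prop:key} is proved.\qed

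\subsection{Choice of parameters}
We now deduce Theorem~\ref{thm:low}. Note that $\ell>9$.

\subsubsection{Arbitrary steps}
Take $t=1/2$ and $q=\lceil\sqrt\kappa\,\ell/8\rceil$. By~\eqref{eq:a}, $q\,a(\kappa/2)\leq\sqrt2\,\ell/4+2\sqrt2\leq\ell-\log18$, so Proposition~\ref{prop:key} applies. With $\alpha=2\mu\ell/q$, it gives
\[
\sup_{\rm runs}\ \sum_n\min\{1,\ (1+\tau_n)\,\mu\ell/q\}\geq q/2\geq\sqrt\kappa\,\ell/16 .
\]
The sum is at most $8\sqrt\kappa\,W_\mu$, which proves (i).

\subsubsection{The threshold}
Take $t=1-\beta/2$, $K=(1-\beta)K^*$ and $q=\lfloor t(\ell-\log18)/a(\kappa)\rfloor$. By~\eqref{eq:a}, $q\,a(t\kappa)\leq\ell-\log18$. Since $\log18+a(\kappa)\leq5\leq\beta\ell/4$, we also have
\[
q-K\geq\beta K^*/4\geq\beta\sqrt\kappa\,\ell/8 .
\]
Under the assumption of (ii), $\Phi\leq K\alpha+Nt\alpha^2/(2(1-t))$. With $\alpha=2\mu\ell/(q-K)$, inequality~\eqref{eq:key} becomes
\[
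N\geq\frac{1-t}{t}\,\frac{(q-K)^2}{2\mu\ell}\geq\frac{\beta^3\kappa\ell}{256\,\mu}.
\]
This completes the proof of Theorem~\ref{thm:low}.\qed

\section{Matching variants of the ADMM}\label{sec:up}
We return to the general normalized problem, in any dimension. Besides their calls to $h$, the two algorithms below use only $A$, $A^*$ and the proximity operator of $g$. On the model problem their rules are linear and equivariant.

\subsection{A nonexpansive method}
Let $\tau^*=\sqrt{1+\kappa}-1$ and $\tau^*\geq\tau_1\geq\dots\geq\tau_N\geq\tau_{N+1}=0$. Put $s_n=\tau_n+2$ and $\theta_n=\tau_{n+1}/s_n$. Starting from $v_1=0$ and $w_1=0$, let $y_n$ be the gradient returned by the call $(v_n,\tau_n)$, and
\begin{equation}\label{eq:algo1}
\begin{cases}
b_n=v_n-2(1+\tau_n)\,y_n\\[1mm]
x_n=\prox_{s_ng}\big(w_n+A^*(b_n-Aw_n)\big)\\[1mm]
v_{n+1}=Ax_n+\theta_n(Ax_n-b_n)\\[1mm]
w_{n+1}=x_n+\theta_n(x_n-w_n).
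\end{cases}
\end{equation}
For $\tau_n=0$ this is FBS with step $2$. For $A=I$ and constant steps, it is the Peaceman--Rachford form of an ADMM with the two penalty parameters $\tau_n+2$ and $\tau_n$.

\begin{theorem}\label{thm:one}
The map $u\mapsto x_N$ is nonexpansive, and
\[
\nm{x_N-x^*}\leq3\,\nm u\,\prod_{n=1}^N\frac{\kappa-\tau_n}{\kappa+\tau_n+2}.
\]
\end{theorem}
\begin{proof}
Let $C=(I-A^*A)^{1/2}$, so that $\tilde Ax=(Ax,Cx)$ is an isometry. Put $\tilde v_n=(v_n,Cw_n)$ and $\tilde b_n=(b_n,Cw_n)$. By~\eqref{eq:firm}, the map $\tilde v_n\mapsto\tilde b_n$ is nonexpansive. With $\lambda=\kappa/(\kappa+s_n)$, the other updates read
\[
x_n=\prox_{\lambda s_ng_0}\big(\lambda\tilde A^*\tilde b_n+(1-\lambda)u\big),\qquad
\tilde v_{n+1}=(1+\theta_n)\tilde Ax_n-\theta_n\tilde b_n .
\]
For fixed $u$, firm nonexpansiveness of the proximity operator gives $\tilde Ax_n=\frac\lambda2(\tilde b_n+J(\tilde b_n))$ with $J$ nonexpansive. We have $(1+\theta_n)\lambda\geq2\theta_n$, because $s_n-\tau_{n+1}\geq2$ and $s_n\tau_{n+1}\leq\tau^*(\tau^*+2)=\kappa$. So $\tilde b_n\mapsto\tilde v_{n+1}$ is Lipschitz with constant
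\[
r_n=(1+\theta_n)\lambda-\theta_n=\frac{\kappa-\tau_{n+1}}{\kappa+\tau_n+2}.
\]
For fixed $\tilde b_n$, the map $u\mapsto\tilde v_{n+1}$ is Lipschitz with constant $(1+\theta_n)(1-\lambda)=1-r_n$. The differences between two runs thus satisfy
\begin{equation}\label{eq:contr}
\nm{\Delta\tilde v_{n+1}}\leq r_n\nm{\Delta\tilde v_n}+(1-r_n)\nm{\Delta u}.
\end{equation}
As $\tilde v_1=0$ and $\tilde v_{N+1}=\tilde Ax_N$, the output is nonexpansive in $u$.

The sequence $v_n=Ax^*+\tau_ny^*$, $w_n=x^*$ also satisfies~\eqref{eq:algo1}, with $x_n=x^*$. By~\eqref{eq:R} and $\tau_1^2\leq\kappa$, its first term $\tilde v_1$ has norm at most $\sqrt2\nm u$. Apply~\eqref{eq:contr} to this sequence and to the actual run. The product of the $r_n$ is the product in the statement times $\kappa/(\kappa-\tau_1)\leq2$, which ends the proof.
\end{proof}

The $n$-th factor is at most $\exp(-2(1+\tau_n)/(1+\kappa))$, and it equals $\omega(\kappa)$ for $\tau_n=\tau^*$. Given bounds $\bar\tau_n\in[0,\infty]$, we sort them and use $\tau_n=\min\{\bar\tau_n,\tau^*\}$. As $\kappa\geq1$, this gives
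\begin{equation}\label{eq:W1}
\nm{x_N-x^*}\leq3\,e^{-W_1(\bar\tau)}\nm u .
\end{equation}

\subsection{Overrelaxation between blocks}
When a large Lipschitz constant is allowed, we use it to extrapolate between blocks of calls.

\begin{theorem}\label{thm:up}
Let $\bar\tau\in[0,\infty]^N$ satisfy $W_\mu(\bar\tau)\geq624\,\ell$. There is an $\eps$-accurate and $\Lambda$-stable method with at most $N$ calls whose steps, after reordering the bounds, satisfy $\tau_n\leq\bar\tau_n$.
\end{theorem}

\subsubsection{The algorithm}
Let $\mu_0=\min\{(\mu-1)/12,\sqrt\kappa/4\}$. Note that $W_\mu=W_{\min\{\mu,\sqrt\kappa\}}$ and that $W_\mu/\mu$ is nonincreasing in $\mu$. If $\mu_0<3$, then $W_1\geq W_\mu/37\geq2\ell$, and~\eqref{eq:W1} proves the theorem. So we assume $\mu_0\geq3$, in which case $W_{\mu_0}\geq W_\mu/13\geq48\ell$. Put
\[
S=\kappa/\mu_0^2,\qquad B=S/16\geq1,\qquad J=\lceil5\mu_0\ell\rceil\leq6\mu_0\ell .
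\]
Take $\tau_n=0$ if $\bar\tau_n<1$, and $\tau_n=\min\{\bar\tau_n,\sqrt B\}$ otherwise. Give the $n$-th call the weight $s_n=\max\{\tau_n,1/2\}\leq S$. Then
\[
\sum_ns_n\geq\frac{\kappa}{4\mu_0}\,W_{\mu_0}(\bar\tau)\geq2SJ ,
\]
so we can form $J$ blocks of consecutive calls with total weights $S_k\in[S,2S]$.

An inner iteration with step $\tau$ and weight $s$ acts on $(x,p)\in X\times Y$. It makes the call $(Ax+\tau p,\tau)$, obtains $z$ and $y$, and sets
\begin{equation}\label{eq:inner}
x^+=\prox_{sg}(x-sA^*y),\qquad p^+=p+\frac\tau B\,(Ax^+-z).
\end{equation}
The outer variables $\bar x_k,\bar y_k,w_k$ start at $0$. In block $k$, we put $\theta_k=\sqrt{S_k/\kappa}\in[1/\mu_0,\sqrt2/\mu_0]$, so that $\theta_k\leq1/2$, and
\[
w_k'=\Big(1-\frac{\theta_k}2\Big)w_{k-1}+\frac{\theta_k}2\,\bar x_{k-1},\qquad x_k^{\rm in}=(1-\theta_k)\,\bar x_{k-1}+\theta_kw_k' .
\]
We run~\eqref{eq:inner} through the block from $(x_k^{\rm in},\bar y_{k-1})$. We call $x_k^{\rm out}$ the last value of $x^+$, and $\bar x_k,\bar y_k$ the means of $x^+$ and $y$ with the weights $s$. Finally $w_k=w_k'+(x_k^{\rm out}-x_k^{\rm in})/\theta_k$. The output is $\bar x_J$.

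\subsubsection{Proof of convergence}
For any $(\tilde x,\tilde y)$, let $V=\frac12\nm{x-\tilde x}^2+\frac B2\nm{p-\tilde y}^2$, and define $V^+$ likewise. We claim that
\begin{equation}\label{eq:alg}
\ps{x-x^+}{x^+-\tilde x}+s\,\ps{Ax^+-z}{\tilde y-y}\leq V-V^++\frac s4\nm{y-\tilde y}^2 .
\end{equation}
The first term equals $\frac12(\nm{x-\tilde x}^2-\nm{x^+-\tilde x}^2-\nm{x^+-x}^2)$. Put $e=A(x^+-x)$ and $r=Ax^+-z=e+\tau(y-p)$. If $\tau=0$, then $s=1/2$, and the second term is at most $\frac12\nm e^2+\frac18\nm{y-\tilde y}^2$. Otherwise $s=\tau$, and it equals
\[
\frac B2\big(\nm{p-\tilde y}^2-\nm{p^+-\tilde y}^2\big)+\frac{\tau^2}{2B}\nm r^2-\ps{r}{r-e}.
\]
As $\tau^2\leq B$, the last two terms add up to at most $\frac12\nm e^2$. Since $\nm e\leq\nm{x^+-x}$, this proves~\eqref{eq:alg}. Only the linear relations between the variables were used.

Let $\Lag(x,y)=g(x)+\ps{Ax}{y}-h^*(y)$. We have $(x-x^+)/s-A^*y\in\partial g(x^+)$ and $z\in\partial h^*(y)$, and $h^*$ is $1$-strongly convex. Therefore~\eqref{eq:alg} yields
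\begin{equation}\label{eq:gap}
s\Big(\Lag(x^+,\tilde y)-\Lag(\tilde x,y)+\tfrac14\nm{y-\tilde y}^2\Big)\leq V-V^+ .
\end{equation}
Put $\hat y_k=\nabla h(A\bar x_k)$, $d_k=\nm{\bar y_k-\hat y_k}$ and $e_k=\nm{\bar y_k-\hat y_{k-1}}$. In block $k$, choose $\tilde y=\hat y_k$ and $\tilde x=(1-\theta_k)\bar x_{k-1}+\theta_kx^*$. Then $\Lag(\bar x_k,\tilde y)=f(\bar x_k)$ and
\[
\Lag(\tilde x,\bar y_k)\leq(1-\theta_k)\big(f(\bar x_{k-1})-\tfrac12e_k^2\big)+\theta_kf(x^*).
\]
Moreover $x_k^{\rm in}-\tilde x=\theta_k(w_k'-x^*)$ and $x_k^{\rm out}-\tilde x=\theta_k(w_k-x^*)$. Sum~\eqref{eq:gap} over the block, divide by $S_k$, and use Jensen's inequality. With $f_k=f(\bar x_k)-f(x^*)$, we get
\[
f_k+\frac{\nm{w_k-x^*}^2}{2\kappa}+\frac{d_k^2+e_k^2}4\leq(1-\theta_k)f_{k-1}+\frac{\nm{w_k'-x^*}^2}{2\kappa}+\frac3{32}\big(d_{k-1}^2+e_k^2+d_k^2\big).
\]
Strong convexity gives $\nm{\bar x_{k-1}-x^*}^2\leq2\kappa f_{k-1}$, hence
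\[
\nm{w_k'-x^*}^2\leq(1-\theta_k/2)\nm{w_{k-1}-x^*}^2+\theta_k\kappa f_{k-1}.
\]
So the quantity $\mathcal E_k=f_k+\nm{w_k-x^*}^2/(2\kappa)+d_k^2/8$ satisfies $\mathcal E_k\leq(1-\theta_k/2)\,\mathcal E_{k-1}$. Since $\mathcal E_0\leq\nm u^2/\kappa$,
\[
\nm{\bar x_J-x^*}^2\leq2e^{-J/(2\mu_0)}\nm u^2\leq\eps^2\nm u^2 .
\]

\subsubsection{End of the proof}
Apply~\eqref{eq:alg}, with $\tilde x=0$ and $\tilde y=0$, to the differences between two runs. By monotonicity of $\partial g_0$ and cocoercivity of $\nabla h$, its left-hand side is at least $s\nm{\Delta y}^2-s\nm{\Delta u}^2/(4\kappa)$. With $V=\frac12\nm{\Delta x}^2+\frac B2\nm{\Delta p}^2$, this gives
\[
V^++\frac{3s}4\nm{\Delta y}^2\leq V+\frac s{4\kappa}\nm{\Delta u}^2 .
\]
Suppose that $\bar x_{k-1}$, $w_{k-1}/\mu_0$ and $\sqrt B\,\bar y_{k-1}$ are $\lambda$-Lipschitz in $u$, with $\lambda\geq1$. Then $x_k^{\rm in}$ is $\frac52\lambda$-Lipschitz. Summing the last inequality shows that all the inner iterates $x^+$ are $3\lambda$-Lipschitz, and that $\frac34S_k\nm{\Delta\bar y_k}^2\leq\frac92\lambda^2\nm{\Delta u}^2$. Hence $\bar x_k$, $w_k/\mu_0$ and $\sqrt B\,\bar y_k$ are $7\lambda$-Lipschitz. The Lipschitz constant of the output is at most $7^J\leq e^{12\mu_0\ell}\leq\Lambda$, which proves Theorem~\ref{thm:up}.\qed

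\subsection{Complexity comparison}
We spell out three consequences for the methods covered by (E) or (P).

\paragraph{Bounded steps.}
By Theorems~\ref{thm:low}(i) and~\ref{thm:up}, if all the steps are at most $\tau$, the least possible number of calls is of order
\[
\sqrt\kappa\,\log\frac1\eps+\frac{\kappa}{1+\tau}\,\frac{\log^2(1/\eps)}{\log(\Lambda/\eps)} .
\]
So when $\Lambda$ is polynomial in $1/\eps$, the accelerated rate requires steps of order at least $\delta\sqrt\kappa$ in the original units. This is the order of the optimal penalty in~\cite{tan}.

\paragraph{Few proximal calls.}
By Theorem~\ref{thm:one}, $\lceil K^*(1+\log3/\ell)\rceil$ proximal calls suffice with $\Lambda=1$, and so do $\lceil\frac{\kappa+1}2(\ell+\log3)\rceil$ gradient calls. Theorem~\ref{thm:low}(ii) shows that for fixed $\beta$ and bounded $\mu$, nothing lies in between. Granting $(1-\beta)K^*$ proximal calls saves only a constant factor.

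\paragraph{Inner iterations.}
Suppose that the proximal calls of the ADMM are replaced by any inner procedure based on values and gradients of $h$, and that the result is $\eps$-accurate with $N$ gradients in total. Then $\log(\Lambda/\eps)\geq\kappa\ell^2/(128N)$.

\section{Relations to other results}\label{sec:rel}
\subsection{Oracle lower bounds}
The chain behind~\eqref{eq:green} is \textsc{Nesterov}'s worst quadratic~\cite{nes}, which is also the toy example of~\cite{tan}. \textsc{Woodworth} and \textsc{Srebro}~\cite{ws} and \textsc{Zhang}, \textsc{Hong} and \textsc{Zhang}~\cite{zhz} split such chains so that a proximal call reveals no more than a gradient. These bounds treat both oracles alike and ignore the step sizes. The exponential weights of Lemma~\ref{lem:prop} are the device of \textsc{Combes} and \textsc{Thomas}~\cite{ct}, used by \textsc{Davies}~\cite{dav} for heat kernels. Here they are applied to an arbitrary bounded scheme instead of a given operator.

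\subsection{Stability of accelerated methods}
The closest earlier result is due to \textsc{Attia} and \textsc{Koren}~\cite{ak1}. They proved that \textsc{Nesterov}'s method can amplify exponentially a change of its initial point or of one sample. The idea of changing the curvature from one call to the next comes from their work, which concerns that specific method and no proximal calls. \textsc{Lessard} and \textsc{Seiler}~\cite{ls} bound the rates that can be certified for time-invariant gradient methods when the gradient is only sector-bounded. Theorem~\ref{thm:low} requires accuracy only on convex functions, and no particular form of certificate.

Later, \textsc{Attia} and \textsc{Koren}~\cite{ak2} obtained uniformly stable accelerated methods by solving regularized problems more accurately than the size of the perturbation. This is consistent with our results. Any $\eps$-accurate method satisfies
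\[
\nm{F_h(u)-F_h(u')}\leq\nm{u-u'}+\eps(\nm u+\nm{u'}),
\]
so a large $\Lambda$ shows up only in derivatives and in perturbations below the accuracy. \textsc{Le}, \textsc{Repetti} and \textsc{Pustelnik}~\cite{lrp} compare numerically the Lipschitz constants of unrolled forward-backward and primal-dual denoisers.

\subsection{Splitting with two step sizes}
Two different penalties appear in~\cite{tan} and in the adaptive ADMM of \textsc{Bartz}, \textsc{Campoy} and \textsc{Phan}~\cite{bcp}. The factor $\omega(\kappa)$ occurs in~\cite{tan} for the squared error. For $A=I$ and constant steps, the same factor for the error itself is due to \textsc{Brice\~no-Arias} and \textsc{Rold\'an}~\cite{br}; see also~\cite{brt}. The passage to a general $A$ uses the lifting of \textsc{O'Connor} and \textsc{Vandenberghe}~\cite{ov}. Theorem~\ref{thm:one} adds variable steps and nonexpansiveness in the data. The outer loop of Theorem~\ref{thm:up} is in the spirit of \textsc{G\"uler}'s accelerated proximal point method~\cite{gul} and of \textsc{Lan}'s gradient sliding~\cite{lan}.

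\section{Conclusion}
In the smooth case, proximal calls do not improve the order of the convergence rate, but they make acceleration compatible with a Lipschitz dependence on the data. The quantity $W_\mu$ measures this effect up to absolute constants, for all step sizes and all Lipschitz constants. For $\Lambda$ polynomial in $1/\eps$, the nonexpansive two-penalty method uses asymptotically the least number of proximal calls among the methods which beat the order of FBS.

These lower bounds are for the worst $h$ in $\F$. They do not apply to a particular known function, such as the TV-Huber term of~\cite{tan}, although Theorems~\ref{thm:one} and~\ref{thm:up} do. Under (E) a dimension linear in $N+\sqrt\kappa\,\ell$ suffices, while under (P) our proof needs a dimension exponential in $N$. We do not know how far the latter can be reduced, nor whether the bounds hold for Borel rules satisfying neither assumption.

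\end{document}
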